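# Nonparametric estimation in a mixed-effect diffusion with state-dependent noise: minimax rates on a fixed time interval

Claude

*Autonomous unpublished manuscript*

**Abstract** We observe $N$ independent trajectories of $dX=(\phi+b(X))dt+\sigma(X)dW$ continuously on a fixed time interval, from a fixed positive initial value. The coefficients are known and satisfy Lipschitz and growth conditions. The function $\sigma$ behaves like $\sigma_0|y|^\gamma$ at the origin and is bounded away from zero elsewhere. We assume that $\sigma$ is bounded if $\gamma=0$, and that the random effect $\phi$ is positive if $\gamma\ge1/2$. We find the order of the minimax squared risk for estimating the $\beta$-Hölder density of $\phi$ at a point. It is $(\log N)^{-\beta/(1-\gamma)}$ for $\gamma<1/4$, $N^{-2\beta/(2\beta+1)}$ for $1/4\le\gamma<1/2$, and $(\log N)^{-2\beta}$ for $\gamma>1/2$. For $\gamma=1/2$, which includes the Feller neuronal model, it is $N^{-2\beta/(2\beta+1)}$, $N^{-\beta/(\beta+1)}$ or $(\log N)^{-2\beta}$ according as the point lies below, at or above $\sigma_0^2/2$.

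**Keywords** Stochastic differential equations · Mixed-effect model · Feller process · Minimax rate · Deconvolution · Local time

**Mathematics Subject Classification** 62G07 · 62M05 · 62C20

## 1 Introduction

Diffusions with random effects describe repeated recordings that share their dynamics but differ through an unobserved parameter. When the law of this parameter belongs to a parametric family, likelihood methods apply on a fixed time interval (Delattre et al. 2013; Picchini and Ditlevsen 2011). Nonparametric estimators of its density were introduced by Comte et al. (2013) and extended by Dion and Genon-Catalot (2016). They start from an estimate of each individual effect, and with a non-constant diffusion coefficient their consistency relies on long recordings.

Dion (2016) studies short recordings of an Ornstein–Uhlenbeck process with an additive random effect, in order to analyse the input of a neuron. Since the diffusion coefficient is constant, this is a Gaussian deconvolution problem. On a fixed time interval its minimax rate is logarithmic (Carroll and Hall 1988; Fan 1991). That article ends by noting that a known state-dependent coefficient is harder to handle. Such coefficients are common: the noise of the Feller neuron vanishes like a square root at the reversal potential (Lansky et al. 1995), and other powers are used both for neurons (D'Onofrio et al. 2018) and for interest rates (Chan et al. 1992).

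We ask whether state-dependent noise makes the density harder or easier to estimate from short recordings. Consider

$$dX_j(t)=\big(\phi_j+b(X_j(t))\big)dt+\sigma(X_j(t))\,dW_j(t),\qquad X_j(0)=y_0>0, \tag{1}$$

for $j=1,\dots,N$, observed on $[0,T]$ with $T$ fixed. The $W_j$ are independent Wiener processes, and the $\phi_j$ are i.i.d. with density $f$ and independent of the $W_j$. The leading example is $b(y)=-y/\alpha$, $\sigma(y)=\sigma_0|y|^\gamma$ with $0\le\gamma\le1$, where $\gamma=0$ gives the Ornstein–Uhlenbeck model.

Under the assumptions of Sect. 2.1, which include $\phi_j>0$ when $\gamma\ge1/2$, we prove that the minimax squared risk for a $\beta$-Hölder density at a point $x$ has the following order.

| Case | Condition | Minimax rate |
|---|---|---|
| I | $0\le\gamma<1/4$ | $(\log N)^{-\beta/(1-\gamma)}$ |
| II | $1/4\le\gamma<1/2$, or $\gamma=1/2$ and $x<\sigma_0^2/2$ | $N^{-2\beta/(2\beta+1)}$ |
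| III | $\gamma=1/2$ and $x=\sigma_0^2/2$ | $N^{-\beta/(\beta+1)}$ |
| IV | $\gamma>1/2$, or $\gamma=1/2$ and $x>\sigma_0^2/2$ | $(\log N)^{-2\beta}$ |

Every rate with $\gamma>0$ is faster than the rate $(\log N)^{-\beta}$ of Gaussian deconvolution on the line, but the gain is not monotone in $\gamma$. In Case II the rate is that of a direct sample from $f$, however small $T$ is. To our knowledge, the minimax rate at fixed $T$ was previously available only for constant $\sigma$.

Several ingredients are classical. The singularity of the laws behind Case II belongs to the theory of separating times (Cherny and Urusov 2006). Stopping at a fixed amount of information is the sequential plan of Liptser and Shiryaev (2001, Chap. 17). Estimating a mixing density through unbiasedly estimable polynomials is the approach of Roueff and Rydén (2005) and Rebafka and Roueff (2015), and we use fast decreasing polynomials in the sense of Ivanov and Totik (1990). The main new step is to extract a mixture of geometric laws from the trajectories, with an exponentially small error, by means of local times in a shrinking window. Matching lower bounds show that this reduction loses nothing in rate.

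Section 2 presents the estimators. Section 3 treats Cases II and III, and Sect. 4 treats Cases I and IV. A discussion follows in Sect. 5. The proofs are in Sect. 6, and the standard tools they use are stated in Sect. 7.

## 2 Presentation of the strategies

### 2.1 Notation and assumptions

The functions $b,\sigma$ and the value $y_0>0$ are known. Throughout, we assume:

**(A)** The function $b$ is Lipschitz with $b(0)=0$. We have $\sigma(y)=|y|^\gamma\varsigma(y)$, where $\gamma\ge0$ and $\varsigma$ is positive and locally Lipschitz on $\mathbb R$. The function $\sigma$ has at most linear growth and $\inf_{|y|\ge1}\sigma(y)>0$. If $\gamma=0$, then $\sigma$ is bounded.

Put $\sigma_0=\varsigma(0)$. The random effects take their values in a set $\Theta$ defined as follows.

- If $\gamma<1/2$, then $\Theta=\mathbb R$, and we take the solution of (1) that spends zero time at $0$. It exists and is unique in law because $\sigma^{-2}$ is locally integrable (Karatzas and Shreve 1991, Theorem 5.5.15, applied after giving $\sigma(0)$ a nonzero value).
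- If $\gamma\ge1/2$, then $\Theta=(0,\infty)$, and (1) has a unique strong solution, which is nonnegative. We put $\varphi_c=\sigma_0^2/2$ if $\gamma=1/2$, and $\varphi_c=0$ if $\gamma>1/2$.

Let $\beta,L>0$ and $q=\lceil\beta\rceil-1$. The class $\mathcal H(\beta,L)$ consists of the probability densities $f\le L$ on $\Theta$ such that $|f^{(q)}(\varphi)-f^{(q)}(\varphi')|\le L|\varphi-\varphi'|^{\beta-q}$ on $\Theta$. We fix $x\in\Theta$ and study

$$R_N(x)=\inf_{\widehat f}\ \sup_{f\in\mathcal H(\beta,L)}\mathbb E_f\big[(\widehat f-f(x))^2\big],$$

where the infimum is over all estimators based on the $N$ trajectories on $[0,T]$.

We write $\mathbb P_\varphi$ for the law of one trajectory given $\phi=\varphi$, and $\mathbb P^y_\varphi$ when it starts from $y$. Its generator is $\mathcal G_\varphi$, its hitting time of $y$ is $\tau_y$, and its semimartingale local time is $\ell_t^y$. In the analysis, trajectories are continued beyond $T$. Positive constants $c,C$ may change from line to line. They may depend on the model and on $x,\beta,L$, but not on $N$ or $f$.

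### 2.2 Initial idea

Define

$$V_t=\int_0^t\frac{\mathbf 1_{X(s)\neq0}}{\sigma^2(X(s))}\,ds,\qquad U_t=\int_0^t\frac{dX(s)-b(X(s))ds}{\sigma^2(X(s))},$$

the second as long as the first is finite. Under $\mathbb P_\varphi$, $U-\varphi V$ is a local martingale with bracket $V$. While $V$ is finite, the likelihood ratio of $\mathbb P_\varphi$ to $\mathbb P_x$ is $D_\varphi$, where

$$D_z(t)=\exp\big((z-x)U_t-(z^2-x^2)V_t/2\big).$$

This is an entire function of $z$, and for real $\varphi,s$,

$$|D_{\varphi+is}(t)|=D_\varphi(t)\,e^{s^2V_t/2}. \tag{2}$$

In the Ornstein–Uhlenbeck model the information $V_T$ is deterministic. When $\sigma(0)=0$ it is large for trajectories that stay near the origin, and it may be infinite. These trajectories determine the rate.

### 2.3 Estimation strategies

**Deconvolution strategy ($\gamma=0$).** Let $v_0=T/\sup\sigma^2$, and let $\rho\le T$ be the time at which $V$ reaches $v_0$. By time change, $Z=U_\rho/v_0$ is the sum of $\phi$ and an independent $\mathcal N(0,1/v_0)$ variable. We use the usual estimator

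$$\check f_h(x)=\frac1{2\pi N}\sum_{j=1}^N\int e^{iu(Z_j-x)}e^{u^2/(2v_0)}K^*(hu)\,du, \tag{3}$$

where $K^*$ is smooth, even, supported in $[-1,1]$ and equal to $1$ near $0$.

**Kernel strategy (Cases II and III).** Proposition 3.1 provides a statistic $\Phi$ that equals $\phi$ whenever $\tau_0<T$. The trajectories that reach $0$ form a biased sample, with the known selection probability $p(\varphi)=\mathbb P_\varphi(\tau_0<T)$. Let $K$ be bounded and supported in $[-2,-1]$, with $\int s^kK(s)ds=\mathbf 1_{k=0}$ for $0\le k\le q$. Set

$$\widehat f_h(x)=\frac1{Nh}\sum_{j:\ \tau_{0,j}<T}\frac{K((\Phi_j-x)/h)}{p(\Phi_j)}. \tag{4}$$

**Local time strategy (Case I with $\gamma>0$, and Case IV).** Fix a small $\varepsilon>0$ and a large integer $n$. We define a scale $\delta$, a level $m$, a window $J\ni m$ and an entrance event $E$.

In Case I,

$$\delta=(\varepsilon/n)^{1/(2-2\gamma)},\quad m=0,\quad J=(-\delta,2\delta),\quad E=\{\tau_0\le T/2,\ |U_{\tau_0}|\le B,\ V_{\tau_0}\ge1/B\}.$$

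Here $B$ is fixed so that $\mathbb P_x(E)>0$, which Lemma 6.1 and Proposition 4.1 allow. We also put $\eta=1/2$, $r=1$ and $\Theta_x=\mathbb R$.

In Case IV,

$$\delta=\varepsilon/n,\quad m=\delta^{1/(2\gamma)},\quad J=\Big\{y>0:\Big|\int_m^yv^{-2\gamma}dv\Big|<1\Big\},\quad E=\{\tau_m\le T/2\}.$$

We also put $\eta=1-1/(4\gamma)$ and $\Theta_x=\{\varphi\in\Theta:\varphi>\varphi_c-(x-\varphi_c)/2\}$, and take $r$ from Proposition 4.1. Note that $\Theta_x=\Theta$ if $\gamma>1/2$.

In both cases let $h=\delta/\varepsilon$ and $w(\varphi)=\mathbb P_\varphi(E)$. Let $\zeta$ be the first exit time from $J$ after $\tau_m$, and let $M=\lfloor\ell^m_\zeta/\delta\rfloor$. By the strong Markov property and Sect. 7.1,

$$\mathbb P_\varphi(E,\ M\ge k)=w(\varphi)A(\varphi)^k,\qquad A=e^{-\Lambda},\qquad\Lambda=\frac\delta2\Big(\frac1{S_-}+\frac1{S_+}\Big), \tag{5}$$

where $S_-$ and $S_+$ are the integrals of $y\mapsto\exp(-2\int_m^y(\varphi+b)/\sigma^2)$ over the parts of $J$ below and above $m$.

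Thus, apart from the requirement $\zeta\le T$, we can estimate $\int w\,Q(A)f$ without bias for any polynomial $Q$. We choose $Q$ so that $w\,Q(A)$ is a kernel at $x$. Let $F_k$ be the polynomial of degree $2k$ defined by $F_k(\sin t)=\sin((2k+1)t)/((2k+1)\sin t)$, so that $F_0=1$. Put

$$P_n=\prod_{j\ge1}F_{\lfloor nj^{-1/\eta}\rfloor},\qquad Q_i(a)=\frac{\big(n(a-A(x))\big)^i\,P_n(a-A(x))^2}{h\,w(x)},\quad0\le i\le q.$$

Let $Q(a)=\sum_k\lambda_ka^k$ be the linear combination of $Q_0,\dots,Q_q$ for which $\kappa=w\,Q(A)$ satisfies

$$\int_{x-r}^{x+r}\kappa(\varphi)(\varphi-x)^kd\varphi=\mathbf 1_{k=0},\qquad0\le k\le q. \tag{6}$$

The estimator $\widetilde f_n(x)$ is the average over the $N$ trajectories of

$$Y=\mathbf 1_{E\cap\{\zeta\le T\}}\sum_{k\le M}\lambda_k-\mathbf 1_{\{\tau_0<T,\ \Phi\in\Theta\setminus\Theta_x\}}\frac{\kappa(\Phi)}{p(\Phi)}. \tag{7}$$

The second term is present only for $\gamma=1/2$. In that case $A$ is nearly symmetric about $\varphi_c$, and this term removes the second peak of $\kappa$.

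## 3 Study of the kernel estimator

### 3.1 Risk bound

We first show that a trajectory which reaches the origin reveals its random effect, and that this happens often enough.

**Proposition 3.1** *Assume (A) with $1/4\le\gamma\le1/2$.*

*(i) There is a function $\Phi$ of the trajectory on $[0,T]$ such that, for every density $f$ on $\Theta$, $\Phi=\phi$ almost surely on $\{\tau_0<T\}$.*

*(ii) If $\gamma<1/2$, then $p$ is bounded away from zero on bounded sets. If $\gamma=1/2$, then $p(\varphi)\ge c(\varphi_c-\varphi)$ for $0<\varphi<\varphi_c$.*

**Corollary 3.1** *Under (A), for $f\in\mathcal H(\beta,L)$ and $h$ small enough,*

$$\mathbb E_f\big[(\widehat f_h(x)-f(x))^2\big]\le Ch^{2\beta}+\begin{cases}C/(Nh)&\text{in Case II,}\\ C/(Nh^2)&\text{in Case III.}\end{cases}$$

The first term is the usual squared bias. The variance is larger in Case III because an effect at distance $h$ below $\varphi_c$ is only guaranteed to be revealed with probability of order $h$.

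### 3.2 Optimality of the rate

The estimator (4) discards all trajectories that avoid the origin. Using them cannot improve the rate.

**Theorem 3.1** *Under (A), as $N\to\infty$,*

$$R_N(x)\asymp N^{-2\beta/(2\beta+1)}\ \text{ in Case II},\qquad R_N(x)\asymp N^{-\beta/(\beta+1)}\ \text{ in Case III}.$$

*These rates are attained by (4) with $h=N^{-1/(2\beta+1)}$ and $h=N^{-1/(2\beta+2)}$ respectively.*

## 4 Study of the local time estimator

### 4.1 Risk bound

In Cases I and IV the information has exponential moments.

**Proposition 4.1** *Assume (A).*

*(i) In Case I, for all $s\ge1$,*
$$\sup_{\varphi\in\mathbb R}\mathbb E_\varphi\big[e^{s^2V_T/2}\big]\le\exp\big(Cs^{(2-2\gamma)/(1-2\gamma)}\big).$$

*(ii) In Case IV, there is $r\in(0,1/2]$ with $2r<x-\varphi_c$ such that, for $|\varphi-x|\le2r$, the origin is not reached and*
$$\mathbb E_\varphi\big[\exp\big(r(V_T+|U_T-\varphi V_T|)\big)\big]\le C.$$

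**Proposition 4.2** *Assume (A), and either Case I with $\gamma>0$ or Case IV. There are constants $\varepsilon,C_0>0$ such that, for $n$ large enough, the system (6) has a unique solution and*

$$\sup_{f\in\mathcal H(\beta,L)}\mathbb E_f\big[(\widetilde f_n(x)-f(x))^2\big]\le C\Big(h^{2\beta}+\frac{e^{2C_0n}}N\Big).$$

*Here $h\asymp n^{-1/(2-2\gamma)}$ in Case I and $h=1/n$ in Case IV.*

The variance limits the degree $n$ to the order $\log N$. The window must be left in a mean time of order $1/n$, so that the event $\zeta>T$ is negligible against the coefficients of $Q$. Its width then sets the resolution $h$.

### 4.2 Optimality of the rate

**Theorem 4.1** *Under (A), as $N\to\infty$,*

$$R_N(x)\asymp(\log N)^{-\beta/(1-\gamma)}\ \text{ in Case I},\qquad R_N(x)\asymp(\log N)^{-2\beta}\ \text{ in Case IV}.$$

*For $\gamma>0$ these rates are attained by $\widetilde f_n(x)$ with $n=\lfloor\log N/(4C_0)\rfloor$. For $\gamma=0$ the rate is attained by (3) with $h^{-2}=(v_0/2)\log N$.*

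These tuning parameters do not depend on $\beta$ or $L$. Any larger $q$ may be used in (6), so only an upper bound on $\beta$ is needed.

## 5 Discussion

The two critical exponents have different origins. The value $1/2$ decides whether the zero of $\sigma$ can be reached. The value $1/4$ is the threshold for integrability of $\sigma^{-4}$, and decides whether a visit to that zero reveals the random effect. Polynomial rates occur when both happen for effects arbitrarily close to $x$. In the Feller model, the condition $2\varphi\ge\sigma_0^2$ is often imposed to keep the process positive. Strictly inside this region, the density can only be estimated at a logarithmic rate.

The rates do not depend on $T$ or $y_0$, but the constants do, and they may be very large when the origin is rarely approached. The local time estimator serves to identify the rate, and we make no claim about its numerical performance. The lower bound in Case I uses densities with unbounded support. Finally, both $\Phi$ and the local time require continuous observation. It remains to determine how small a sampling step must be to preserve each rate.

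## 6 Appendix 1: Proofs

Fix a smooth even function $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. For $\gamma\ge1/2$ put $H(y)=\int_y^\infty\chi(v)v^{-2\gamma}dv$. Then $H\ge0$ and $H(0+)=\infty$.

### 6.1 Proof of Proposition 3.1 and Corollary 3.1

**Lemma 6.1** *Uniformly for $0<m<y_0$ and $\varphi$ in a bounded subset of $\Theta$,*
$$\mathbb P_\varphi(\tau_m\le T/2)\ge\exp\Big(-C-C\int_m^{y_0}v^{-2\gamma}dv\Big).$$
*If $\gamma<1/2$, this also holds for $m=0$.*

*Proof.* Let $\tau=\tau_m\wedge\tau_{2y_0}\wedge(T/2)$. Choose $\varphi'\in\mathbb R$ with $\varphi'+b\le-4y_0/T$ on $[0,2y_0]$. Let $\mathbb P'$ be the law of the diffusion with effect $\varphi'$ stopped at $\tau$. Up to that time the equation is nondegenerate.

Under $\mathbb P'$, the process $X(t\wedge\tau)+4y_0(t\wedge\tau)/T$ is a nonnegative supermartingale started at $y_0$. Its final value is at least $2y_0$ unless $X(\tau)=m$. Hence $\mathbb P'(X(\tau)=m)\ge1/2$.

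Itô's formula for the increasing concave function $y\mapsto\int_m^yv^{-2\gamma}dv$ gives

$$\frac{4y_0}T\,\mathbb E'\int_0^\tau X(t)^{-2\gamma}dt\le\int_m^{y_0}v^{-2\gamma}dv.$$

The Kullback divergence of $\mathbb P'$ from the stopped law $\mathbb P_\varphi$ is $(\varphi-\varphi')^2\mathbb E'[V_\tau]/2$, which is therefore at most $C\int_m^{y_0}v^{-2\gamma}dv$. Inequality (19) gives the bound. For $\gamma<1/2$, let $m\downarrow0$. □

*Proof of (i).* We first show that $V_T=\infty$ on $\{\tau_0<T\}$.

If $\gamma<1/2$, the occupation formula gives $V_T=\int\sigma^{-4}(y)\ell_T^y\,dy$. By Sect. 7.1, $y\mapsto\ell_T^y$ is continuous and $\ell_T^0>0$ on $\{\tau_0<T\}$. Since $4\gamma\ge1$, the integral diverges.

If $\gamma=1/2$, then before $\tau_0$,

$$d\log X=\frac{\varphi+b(X)-\varsigma^2(X)/2}{X}\,dt+\frac{\varsigma(X)}{\sqrt X}\,dW.$$

On $\{\tau_0<\infty,\ \int_0^{\tau_0}dt/X<\infty\}$ both integrals would converge at $\tau_0$, which is impossible. So $V_{\tau_0}=\infty$ whenever $\tau_0<\infty$.

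Now let $U^{(k)},V^{(k)}$ be the integrals defining $U_T,V_T$, restricted to the times at which $|X|>1/k$. The exponential supermartingale gives, for $a,v>0$,

$$\mathbb P_\varphi\big(|U^{(k)}-\varphi V^{(k)}|>aV^{(k)},\ V^{(k)}\ge v\big)\le2e^{-a^2v/2}.$$

Hence $U^{(k)}/V^{(k)}\to\phi$ in probability on $\{\tau_0<T\}$. Give $\phi$ a density that is positive on all of $\Theta$, extract an almost surely convergent subsequence, and call its limit $\Phi$. For any $f$, the joint law of $(\phi,X)$ is absolutely continuous with respect to this one, so the same $\Phi$ works.

*Proof of (ii).* For $\gamma<1/2$ this follows from Lemma 6.1. Let $\gamma=1/2$. By the comparison theorem $p$ is nonincreasing, so we may assume that $\nu=1-\varphi/\varphi_c$ lies in $(0,1/2]$.

On $(0,1]$ we have $2(\varphi+b(y))/\sigma^2(y)=(1-\nu)/y+O(1)$. The scale density can thus be normalized so that $\mathsf s'(y)\asymp y^{\nu-1}$, uniformly in $\nu$. For $y_1\le(1\wedge y_0)/2$, put $S(z)=\int_z^{2y_1}\mathsf s'$ and $\pi(z)=S(z)/S(0)$. We have

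$$\int_0^{2y_1}\frac{2S(z)}{\sigma^2(z)\mathsf s'(z)}dz\le C\int_0^{2y_1}z^{-\nu}\int_z^{2y_1}v^{\nu-1}dv\,dz\le Cy_1.$$

By (18), the exit time $\tau$ from $(0,2y_1)$ has finite mean, and $\pi(z)$ is the probability of leaving through $0$ from $z$. Moreover $\pi(y_1)\ge c(1-2^{-\nu})\ge c\nu$. Using $G(y_1,z)\le S(y_1)$ in (18), we obtain

$$\mathbb E^{y_1}_\varphi[\tau;\ X(\tau)=0]=\mathbb E_\varphi^{y_1}\int_0^\tau\pi(X(t))dt\le Cy_1\pi(y_1).$$

For a fixed small $y_1$, Markov's inequality yields $\mathbb P^{y_1}_\varphi(\tau_0<T/2)\ge\pi(y_1)/2$. Lemma 6.1 with $m=y_1$ and the strong Markov property finish the proof. □

*Proof of Corollary 3.1.* By (i), $\mathbb E_f[\widehat f_h(x)]=\int K(s)f(x+hs)ds=f(x)+O(h^\beta)$. The variance is at most $L\|K\|_2^2/(Nh\inf_{[x-2h,x-h]}p)$. Apply (ii). □

### 6.2 Proof of Theorem 3.1

The upper bounds follow from Corollary 3.1. We use the following construction for all lower bounds, here and in Sect. 6.5.

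Let $f_0\in\mathcal H(\beta,L/2)$ be a Cauchy density with a large scale, conditioned on $\Theta$. Let $u\to\infty$, and let $g$ be a smooth function supported in $\Theta$ with

$$g(x)=au^{-\beta},\qquad|g(\varphi)|\le\frac{Cau^{-\beta}}{1+(\varphi-x)^2},\qquad\|g^{(k)}\|_\infty\le Cau^{k-\beta}\quad(k\le q+1). \tag{8}$$

For a small constant $a>0$ and large $u$, the function $f_1=(1-\int g)f_0+g$ belongs to $\mathcal H(\beta,L)$. Suppose that $\int g=o(u^{-\beta})$ and that the laws of the sample under $f_0$ and $f_1$ are within total variation $1/2$. Then Le Cam's inequality (Sect. 7.3) gives $R_N(x)\ge cu^{-2\beta}$.

In this section, take $g=\bar g'$, where $\bar g(\varphi)=au^{-\beta-1}\psi(u(\varphi-x))$ and $\psi$ is smooth and supported in $[-1,1]$ with $\psi'(0)=1$. Then (8) holds and $\int g=0$.

*Case II.* The $\chi^2$ divergence for one trajectory is at most that for $\phi$ itself, namely $\int g^2/f_0\le Ca^2u^{-2\beta-1}$. Take $u=N^{1/(2\beta+1)}$ and $a$ small.

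*Case III.* Let $\rho=T\wedge\inf\{t:V_t\ge u^2\}$. We claim that

$$\mathbb E_\varphi[V_\rho]\le Cu\qquad\text{for }|\varphi-x|\le1/u. \tag{9}$$

Choose $\theta$ with $\theta\varsigma^2\ge4$ on $[0,1]$, and let $F=u(1-e^{-\theta H/u})$. For $y\le1$ we have $\mathcal G_\varphi H=(\varsigma^2/2-\varphi-b)/y\le1/(uy)+C$, because $x=\sigma_0^2/2$. Therefore

$$\mathcal G_\varphi F=\theta e^{-\theta H/u}\Big(\mathcal G_\varphi H-\frac{\theta\varsigma^2}{2uy}\Big)\le\theta e^{-\theta H/u}\Big(C-\frac1{uy}\Big).$$

For $y\ge1$, both $\mathcal G_\varphi F$ and $\sigma^{-2}$ are bounded. Thus $\mathcal G_\varphi F\le C-c/(u\sigma^2)$ on $\{H\le u\}$.

Let $\tau=T\wedge\inf\{t:H(X(t))\ge u\}$. Itô's formula gives

$$\mathbb E_\varphi[F(X(\tau))]+\frac cu\,\mathbb E_\varphi[V_\tau]\le\theta H(y_0)+CT.$$

On $\{\tau<T\}$ we have $F(X(\tau))=u(1-e^{-\theta})$. Hence $\mathbb E_\varphi[V_\tau]\le Cu$ and $\mathbb P_\varphi(\tau<T)\le C/u$. Since $V_\rho\le V_\tau+u^2\mathbf 1_{\tau<T}$, (9) follows.

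Consider the experiment in which we see the trajectory up to $\rho$, and also $\phi$ if $\rho<T$. The rest of the trajectory can be simulated from these data without knowing $f$, so it suffices to bound the divergence in this experiment. It equals

$$\mathbb E_x\bigg[\frac{(\int gD_\varphi(\rho)d\varphi)^2}{\int f_0D_\varphi(\rho)d\varphi};\ \rho=T\bigg]+\int\frac{g^2}{f_0}\,\mathbb P_\varphi(\rho<T)\,d\varphi.$$

Integration by parts gives $\int gD_\varphi\,d\varphi=-\int\bar g\,(U_\rho-\varphi V_\rho)D_\varphi\,d\varphi$. By the Cauchy–Schwarz inequality and the Itô isometry, the first term is at most $\int(\bar g^2/f_0)\,\mathbb E_\varphi[V_\rho]\,d\varphi$. In the second term, $\mathbb P_\varphi(\rho<T)\le u^{-2}\mathbb E_\varphi[V_\rho]$. By (9), the divergence is at most

$$Cu\int(\bar g^2+u^{-2}g^2)\le Ca^2u^{-2\beta-2}.$$

Take $u=N^{1/(2\beta+2)}$ and $a$ small. □

### 6.3 Proof of Proposition 4.1

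(i) Let $0<d\le1$, $t=d^{2-2\gamma}$ and $|z|\le d$. Suppose that $\varphi\ge0$. Let $F$ vanish on $(-\infty,z]$ and satisfy $F'(y)=(1-(y-z)/d)_+$ for $y>z$. Then $0\le F\le d/2$ and $\varphi F'\ge0$. For every starting point $y$, the Itô–Tanaka formula gives

$$\tfrac12\mathbb E^y_\varphi[\ell^z_t]\le\frac d2+t\sup_{[-2d,2d]}|b|+\frac t{2d}\sup_{[-2d,2d]}\sigma^2\le Cd.$$

For $\varphi<0$, use the reflection of $F$ about $z$. Since $\sigma^{-2}\le Cd^{-2\gamma}$ outside $[-d,d]$, the occupation formula and $4\gamma<1$ give

$$\sup_{y,\varphi}\mathbb E_\varphi^y[V_t]\le Cd\int_{-d}^d\sigma^{-4}+Ctd^{-2\gamma}\le C_2d^{2-4\gamma},$$

for some $C_2\ge1$. Choose $d$ so that $C_2s^2d^{2-4\gamma}=1$. Khasminskii's lemma (Sect. 7.2) yields $\mathbb E_\varphi[e^{s^2V_T/2}]\le2^{1+T/t}$, which is the claim.

(ii) Let $\theta=(x-\varphi_c)/\sigma_0^2$ and $F=e^{\theta H}\ge1$. For $y\le1$,

$$\frac{\mathcal G_\varphi F}F=-\theta y^{-2\gamma}\Big(\varphi+b-\gamma\varsigma^2y^{2\gamma-1}-\frac{\theta\varsigma^2}2\Big).$$

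As $y\to0$, the bracket tends to $\varphi-\varphi_c-(x-\varphi_c)/2$. Away from $0$, both $\mathcal G_\varphi F/F$ and $\sigma^{-2}$ are bounded. So there is $r_0>0$ such that $\mathcal G_\varphi F/F+r_0\sigma^{-2}\le C$ on $(0,\infty)$ whenever $|\varphi-x|\le(x-\varphi_c)/4$.

It follows that $F(X(t))e^{r_0V_t-Ct}$ is a positive local supermartingale before $\tau_0$. As $F(0+)=\infty$, the origin is not reached, and $\mathbb E_\varphi[e^{r_0V_T}]\le C$. Finally, the Cauchy–Schwarz inequality and the exponential supermartingale give

$$\mathbb E_\varphi\big[e^{rV_T\pm r(U_T-\varphi V_T)}\big]\le\mathbb E_\varphi\big[e^{(2r+2r^2)V_T}\big]^{1/2}.$$

Take $r$ small. □

### 6.4 Proof of Proposition 4.2

Limits are taken as $n\to\infty$ with $\varepsilon$ fixed. Constants may depend on $\varepsilon$, except for $C_0$ and $C_1$. Put $v(\varphi)=A(\varphi)-A(x)\in[-1,1]$.

*Step 1: the polynomial.* The degree of $P_n$ is at most $2n\sum_jj^{-1/\eta}$. On $[-1,1]$ we have $|F_k(v)|\le\min\{1,1/((2k+1)|v|)\}$. Each factor of $P_n(v)$ with $j\le(n|v|/e)^\eta$ is therefore at most $1/e$ in modulus, and

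$$|P_n(v)|\le\exp\big(1-(n|v|/e)^\eta\big),\qquad|v|\le1. \tag{10}$$

The identity $F_k(\sin t)=(2k+1)^{-1}\sum_{|l|\le k}\cos(2lt)$ gives $|1-F_k(\sin t)|\le2k^2t^2$, which controls the tail of the product. Hence, locally uniformly in $s$,

$$P_n(s/n)\to\Pi(s)=\prod_{j\ge1}\frac{\sin(2sj^{-1/\eta})}{2sj^{-1/\eta}}.$$

The function $\Pi$ is continuous and $\Pi(0)=1$.

*Step 2: the function $A$.* We show that there is $\theta\ne0$ such that

$$n\,v(x+hs)\to\theta s\quad\text{for every }s, \tag{11}$$

and we bound $|v|$ from below.

In Case I, put $\xi=\varphi\delta^{1-2\gamma}$ and $\Psi(y)=\operatorname{sign}(y)|y|^{1-2\gamma}/(\sigma_0^2(1-2\gamma))$. For $y\in[-1,2]$,

$$\int_0^{\delta y}\frac{\varphi+b}{\sigma^2}=\xi\,(\Psi(y)+o(1))+o(1),$$

where the error terms are uniform in $y$ and do not depend on $\varphi$. As a function of $\xi$, $\Lambda$ therefore converges locally uniformly, together with its derivative, to

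$$\Lambda_0(\xi)=\frac12\Big(\int_{-1}^0e^{-2\xi\Psi}\Big)^{-1}+\frac12\Big(\int_0^2e^{-2\xi\Psi}\Big)^{-1}.$$

Since $\gamma>0$,

$$\Lambda_0'(0)=\int_{-1}^0\Psi+\frac14\int_0^2\Psi=\frac{2^{-2\gamma}-1}{\sigma_0^2(1-2\gamma)(2-2\gamma)}\ne0.$$

This is where the asymmetry of $J$ is used. As $nh\delta^{1-2\gamma}=1$, we obtain (11) and

$$n|v(\varphi)|\ge c|\varphi-x|/h\qquad\text{for }|\varphi|\le c\delta^{2\gamma-1}. \tag{12}$$

In Case IV, use the variable $z=\int_m^yt^{-2\gamma}dt\in(-1,1)$, for which $dy=\delta\,(y/m)^{2\gamma}dz$. The factor $(y/m)^{2\gamma}$ equals $e^z$ if $\gamma=1/2$, and tends uniformly to $1$ if $\gamma>1/2$. Also

$$\int_m^y\frac{\varphi+b}{\sigma^2}=\varphi\Big(\frac z{\sigma_0^2}+o(1)\Big)+o(1).$$

With $\omega=(\varphi-\varphi_c)/\sigma_0^2$, it follows that

$$S_\pm/\delta\to\int_0^1e^{\mp2\omega z}dz,\qquad\Lambda(\varphi)\to\omega\coth\omega,$$

locally uniformly in $\varphi\in\mathbb R$, together with first derivatives.

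The limit is even in $\omega$ and has positive derivative for $\omega>0$. On the closure of $\Theta_x$, it takes its value at $x$ only at $x$. For large $\varphi$ we use $\Lambda\ge\delta/(2S_+)$, whose right side increases with $\varphi$ and has a limit at least $\omega$. This proves (11) and

$$|v(\varphi)|\ge c\,(|\varphi-x|\wedge1)\qquad\text{on }\Theta_x. \tag{13}$$

*Step 3: the weight.* In Case I, $w(\varphi)=\mathbb E_x[D_\varphi(\tau_0);E]$ does not depend on $n$. It is positive, and continuous by Scheffé's lemma. The definition of $E$ gives

$$w(\varphi)\le Ce^{-c\varphi^2}. \tag{14}$$

In Case IV, Lemma 6.1 and the choice of $\eta$ give $\log(1/w(x))=o(n^\eta)$. Put $Z=V_T+|U_T-xV_T|$. For $|\varphi-x|\le r$ we have $|\log D_\varphi(T)|\le|\varphi-x|Z$ and $w(\varphi)/w(x)=\mathbb E_x[D_\varphi(T)\mid E]$. Jensen's inequality and Proposition 4.1(ii) yield

$$\Big|\log\frac{w(\varphi)}{w(x)}\Big|\le\frac{|\varphi-x|}r\log\mathbb E_x[e^{rZ}\mid E]\le\frac{|\varphi-x|}r\log\frac C{w(x)}.$$

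Since $h=1/n$, this implies

$$\Big|\log\frac{w(x+hs)}{w(x)}\Big|\le o(1)\,|s|^\eta\qquad\text{uniformly for }|hs|\le r. \tag{15}$$

In both cases, $w(x+hs)/w(x)\to1$ for every $s$.

*Step 4: the kernel.* Let $\kappa_i=w\,Q_i(A)$. By (10),

$$h|\kappa_i(\varphi)|\le C\,\frac{w(\varphi)}{w(x)}\,e^{-c(n|v(\varphi)|)^\eta}.$$

We deduce that

$$h|\kappa_i(x+hs)|\le Ce^{-c|s|^\eta}\ \text{ for }|hs|\le r,\qquad\sup_{\varphi\in\Theta_x,\ |\varphi-x|>r}|\kappa_i(\varphi)|\le Ch^\beta. \tag{16}$$

In Case I, this follows from (12) when $|\varphi|\le c\delta^{2\gamma-1}$, and from (14) otherwise. In Case IV, the first bound follows from (13) and (15), and the second from (13) and $1/w(x)=e^{o(n^\eta)}$.

By (11), (16) and dominated convergence, for $0\le i,k\le q$,

$$\int_{x-r}^{x+r}\kappa_i(\varphi)\Big(\frac{\varphi-x}h\Big)^kd\varphi\to\theta^i\int s^{i+k}\,\Pi(\theta s)^2ds.$$

The limit is the product of a positive definite Gram matrix and an invertible diagonal matrix. For large $n$, the system (6) thus has a unique solution, whose coefficients on $Q_0,\dots,Q_q$ are bounded. In particular $\kappa$ satisfies (16). Taylor's formula on $[x-r,x+r]$, together with $\int f=1$ for the remaining part, gives

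$$\Big|\int_{\Theta_x}\kappa f-f(x)\Big|\le Ch^\beta. \tag{17}$$

*Step 5: the finite horizon.* By the Bernstein–Walsh inequality, a polynomial of degree $d$ bounded by $1$ on $[0,1]$ is bounded by $(3+2\sqrt2)^d$ on the unit disc. The same bound then holds for each of its coefficients. Here $\sup_{[0,1]}|Q|\le C/(hw(x))=e^{o(n)}$. Hence

$$\sum_k|\lambda_k|\le e^{C_0n}$$

for large $n$, with $C_0$ depending only on $\eta$.

Next, $\int_J|b|/\sigma^2\to0$. For $y,z\in J$ we therefore have $\mathsf s'(y)/\mathsf s'(z)\le2$ if $\varphi\ge0$ and $y\ge z$, and also if $\varphi<0$ and $y\le z$. By (18), the mean exit time from $J$ is at most

$$4|J|\int_J\sigma^{-2}\le C_1\varepsilon/n,$$

for every $\varphi$ and every starting point. Markov's inequality, applied on successive intervals of length $eC_1\varepsilon/n$, gives

$$\mathbb P_\varphi(E,\ \zeta>T)\le\exp\Big(1-\frac{Tn}{2eC_1\varepsilon}\Big).$$

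Fix $\varepsilon$ so that $T/(2eC_1\varepsilon)\ge C_0+1$. By (5), the first term of (7) has expectation $\kappa(\varphi)+O(e^{-n})$ under $\mathbb P_\varphi$, uniformly in $\varphi$. By Proposition 3.1, the subtracted term has expectation $\int_{\Theta\setminus\Theta_x}\kappa f$ and is bounded by $Ce^{C_0n}$. Therefore

$$\mathbb E_f[Y]=\int_{\Theta_x}\kappa f+O(e^{-n}),\qquad|Y|\le Ce^{C_0n}.$$

Together with (17), this proves the proposition. □

### 6.5 Proof of Theorem 4.1

For $\gamma>0$ the upper bounds follow from Proposition 4.2. For $\gamma=0$, the kernel with Fourier transform $K^*$ decreases rapidly, and all its moments of positive order vanish. The estimator (3) thus has bias $O(h^\beta)$ and variance at most $Ch^{-2}e^{1/(v_0h^2)}/N$, which gives the stated rate.

For the lower bounds we use the construction (8). The functions $g$ below are supported where Proposition 4.1 applies, so that $d\mathbb P_\varphi/d\mathbb P_x=D_\varphi(T)$ on their support. Put

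$$\Delta=\mathbb E_x\Big|\int g(\varphi)D_\varphi(T)\,d\varphi\Big|.$$

Then $|\int g|\le\Delta$, and the laws of the sample under $f_0$ and $f_1$ are within total variation $N\Delta$. It suffices to obtain $\Delta\le N^{-2}$.

*Case I.* Take

$$g(x+t)=au^{-\beta}\operatorname{Re}\Gamma(t),\qquad\Gamma(z)=e^{iuz}(\sin z/z)^2,$$

which satisfies (8). Since $V_T>0$, the function $z\mapsto D_{x+z}(T)$ has Gaussian decay in horizontal strips. For each trajectory we may therefore move the integral of $\Gamma(z)D_{x+z}(T)$ to the line $\operatorname{Im}z=s\ge1$. On that line $|\Gamma(t+is)|\le e^{-us+2s}/(t^2+s^2)$. By (2) and Proposition 4.1(i),

$$\Delta\le C\exp\big(-us+2s+Cs^{(2-2\gamma)/(1-2\gamma)}\big).$$

Choose $s=c_0u^{1-2\gamma}$ with $c_0$ small. Then $\Delta\le C\exp(-cu^{2-2\gamma})$, so $u=C(\log N)^{1/(2-2\gamma)}$ is enough. This gives $R_N(x)\ge c(\log N)^{-\beta/(1-\gamma)}$.

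*Case IV.* Take

$$g(x+t)=au^{-\beta}\chi(t/r)\operatorname{Re}\Gamma(t),\qquad\Gamma(z)=e^{iuz-uz^2},$$

which again satisfies (8). The region $r\le|t|\le2r$ contributes at most $Ce^{-ur^2}$ to $\Delta$.

Replace the segment $[-r,r]$ by the other three sides of the rectangle $[-r,r]+i[0,r]$. Since $r\le1/2$, on these sides

$$|\Gamma(t+is)|=e^{-u(s-s^2+t^2)}\le e^{-ur^2}.$$

By (2) and Proposition 4.1(ii), $\mathbb E_x|D_{x+z}(T)|\le C$ there. Hence $\Delta\le Ce^{-ur^2}$, and $u=C\log N$ gives $R_N(x)\ge c(\log N)^{-2\beta}$. □

## 7 Appendix 2

### 7.1 Scale function and local time

For these facts see Karatzas and Shreve (1991, Sect. 5.5) and Revuz and Yor (1999, Chaps. VI and VII). On an interval where $\sigma^{-2}$ is locally integrable, define the scale function $\mathsf s$ by $\mathsf s'=\exp(-2\int(\varphi+b)/\sigma^2)$. Then $\mathsf s(X)$ is a Brownian motion run with a continuous, strictly increasing clock, and $\mathsf s'(y)\ell^y_t$ is its local time at $\mathsf s(y)$. Thus $\ell^y_t$ is continuous in $y$ and, for fixed $y$, almost surely positive when $t>\tau_y$.

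Let $\tau$ be the exit time from a relatively compact subinterval $(a_-,a_+)$. For $\psi\ge0$,

$$\mathbb E^y_\varphi\int_0^\tau\psi(X(t))dt=\int_{a_-}^{a_+}\frac{2G(y,z)\psi(z)}{\sigma^2(z)\mathsf s'(z)}dz, \tag{18}$$

where

$$G(y,z)=\frac{(\mathsf s(y\wedge z)-\mathsf s(a_-))(\mathsf s(a_+)-\mathsf s(y\vee z))}{\mathsf s(a_+)-\mathsf s(a_-)}.$$

The function $G$ is bounded by each of the two factors in its numerator. The formula extends to $a_-=0$ when $\mathsf s(0+)$ is finite. Under $\mathbb P^y_\varphi$, the variable $\ell^y_\tau$ is exponential with mean $2G(y,y)/\mathsf s'(y)$.

### 7.2 Girsanov's theorem and Khasminskii's lemma

Let $\rho\le T$ be a stopping time with $V_\rho<\infty$ almost surely under both $\mathbb P_\varphi$ and $\mathbb P_x$. Then the two laws stopped at $\rho$ are equivalent, with density $D_\varphi(\rho)$. This follows from Girsanov's theorem and uniqueness in law, after localization by the level of $V$.

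If $\sup_y\mathbb E^y_\varphi[aV_t]\le1/2$ for some $a>0$, then $\sup_y\mathbb E^y_\varphi[e^{aV_t}]\le2$ (Khasminskii 1959). By the Markov property, $\mathbb E_\varphi[e^{aV_T}]\le2^{1+T/t}$.

### 7.3 Information inequalities

For probability measures $P,P'$ and an event $E$,

$$P'(E)\log(1/P(E))\le\mathrm{KL}(P',P)+\log2. \tag{19}$$

Let $f_0,f_1\in\mathcal H(\beta,L)$ induce the laws $P_0,P_1$ for one trajectory. Le Cam's inequality states that

$$R_N(x)\ge\tfrac14\,(f_1(x)-f_0(x))^2\,\big(1-\mathrm{TV}(P_0^{\otimes N},P_1^{\otimes N})\big).$$

The total variation on the right is at most $N\,\mathrm{TV}(P_0,P_1)$, and also at most $\frac12(e^{N\chi^2(P_1,P_0)}-1)^{1/2}$. See Tsybakov (2009, Chap. 2).
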